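# The optimally weighted empirical characteristic function estimator for seasonal fractional ARIMA with stable innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of empirical characteristic function (ECF) estimation singles out an "optimal" weight function. We determine what this weight achieves for long-memory seasonal fractional ARIMA processes with symmetric α-stable innovations, 1 < α < 2. Let d and D be the memory parameters, and put γ = α(1−d−D). Under explicit conditions and for every block length, the estimator converges at the rate $n^{(1-1/\gamma)/(\alpha-1)}$. Its error is governed by a signed power of a single totally skewed γ-stable variable. For fractional noise and every block length, we prove that the limit is nondegenerate on a nonempty open set of values of d. On this set the estimator is polynomially slower than Whittle's, and adding two point masses to the weight makes its error of smaller order.

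**Keywords:** Seasonal fractional ARIMA, stable distributions, ECF estimate, optimal weight, composite likelihood.

## 1. Introduction

Seasonal fractional ARIMA (ARFISMA) processes with stable innovations [4] combine long memory, seasonality and infinite variance. Ndongo, Diongue, Diop and Dossou-Gbété [15] estimate their parameters from the ECF of blocks of $m+1$ consecutive observations. They recall that the general theory, due to Feuerverger [5] and Knight and Yu [9], supplies an optimal weight. This weight should bring the estimator close to the Cramér–Rao bound for large $m$. They set it aside because it involves a conditional density with no closed form.

The estimator is nevertheless well defined: it maximizes the conditional likelihood of each observation given the preceding $m$. We ask *what this estimator achieves in the stable ARFISMA model, and whether its weight is in fact optimal.*

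Earlier work suggests three possible rates. Ljungdahl and Podolskij [14] obtain $\sqrt n$ for ECF estimators of short-memory stable moving averages. Andrews, Calder and Davis [1] obtain $n^{1/\alpha}$ for maximum likelihood in stable autoregressions. Whittle's estimator for stable fractional ARIMA comes close to this, with rate $(n/\log n)^{1/\alpha}$ (Kokoszka and Taqqu [10]). Under long memory, averages of bounded even functions typically converge at the slower rate $n^{1-1/\gamma}$ [16, 2, 12]; see [13] for ECF estimators with stable limits. The closest study of block likelihoods is that of Davis and Yau [3], who show that Gaussian pairwise likelihood can lose the $\sqrt n$ rate under long memory. We know of no corresponding theory for non-Markov stable processes.

The answer is a fourth rate. Block densities have thin ridges that move with the parameter, so a parameter error $h$ costs a divergence of order $|h|^\alpha$ instead of $|h|^2$. Long memory makes the summed score of order $n^{1/\gamma}$. The estimator balances $n|h|^\alpha$ against $n^{1/\gamma}|h|$.

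Section 2 fixes the model. Section 3 defines the estimator and states its asymptotic properties. Section 4 gives a better weight, Section 5 compares rates, and Section 6 lists what remains open. The proofs are in the appendices.

## 2. Model

### 2.1. Stable distributions

The index $\alpha\in(1,2)$ is known throughout. The innovations $Z_t$ are i.i.d. with characteristic function $e^{-|r|^\alpha}$ and Lévy measure $C_\alpha|z|^{-1-\alpha}dz$. We write $\langle x\rangle=1+|x|$, and $\lesssim$ for inequality up to a constant.

The density $p_1$ of $Z_t$ is comparable to $\langle x\rangle^{-1-\alpha}$, and each of its derivatives is $O(p_1)$. Hence the product density $p$ on $\mathbb R^k$ satisfies
$$|\nabla^lp|\lesssim p,\qquad p(y)\gtrsim\langle y\rangle^{-k(1+\alpha)},\qquad |\log p(y+x)-\log p(y)|\le C_1\log\langle x\rangle,\tag{1}$$
where $C_1$ depends only on $k$ and $\alpha$. For vectors $x_j$ in a Hilbert space, truncation and Chebyshev's inequality give
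$$P\Big(\Big\|\sum_jx_jZ_j\Big\|>t\Big)\lesssim t^{-\alpha}\sum_j\|x_j\|^\alpha.\tag{2}$$

### 2.2. Stable ARFISMA model

Given a period $s\ge2$, let $X_t=\sum_{j\ge0}c_jZ_{t-j}$, where
$$\sum_{j\ge0}c_jz^j=\frac{\theta(z)\Theta(z^s)}{\phi(z)\Phi(z^s)}(1-z)^{-d}(1-z^s)^{-D}.\tag{3}$$
The four polynomials in $z$ have constant term 1, prescribed exact degrees, no zeros in $|z|\le1$, and no zero shared by any two. We require $|D|<1-1/\alpha$ and $|d+D|<1-1/\alpha$. Such parameters are called admissible.

The vector $\zeta\in\mathbb R^\nu$ collects those of $d$, $D$ and the polynomial coefficients that are unknown. Its true value is $\zeta_0$. *Fractional noise* is the model with filter $(1-z)^{-d}$ and $\zeta=d$.

When $d>0$ and $d+D>0$, put
$$\beta=1-d-D\in(1/\alpha,1),\qquad \gamma=\alpha\beta\in(1,\alpha).$$
Singularity analysis at the $s$-th roots of unity [6, Chapter VI] gives
$$c_j=c_\infty j^{-\beta}\big(1+\varpi_jj^{-d}+O(j^{-1})\big).\tag{4}$$
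Here $c_\infty>0$, and $\varpi_j$ is $s$-periodic and vanishes if $D=0$. The expansion holds uniformly in a complex neighbourhood of the parameter.

## 3. Optimal ECF method and asymptotic properties

### 3.1. Optimal ECF method

Fix $m\ge1$ and consider the blocks $Y_t=(X_{t-m},\dots,X_t)'$, $1\le t\le n$. Let $\hat c_n(r)$ be their ECF and $c(r;\zeta)$ their characteristic function. A weight $W$ defines the estimating equation
$$\int\big(\hat c_n(r)-c(r;\zeta)\big)W(r,\zeta)\,dr=0.\tag{5}$$

Let $\pi_\zeta(y)$ be the conditional density of the last coordinate of a block given the others. The optimal weight $W^*$ of [9, 15] is the inverse Fourier transform of the score $\partial_\zeta\log\pi_\zeta$. Read through Parseval's formula, (5) then says that $\sum_t\partial_\zeta\log\pi_\zeta(Y_t)=0$. We study the root
$$\hat\zeta_n\in\arg\max_{\zeta\in\mathcal Z}L_n(\zeta),\qquad L_n(\zeta)=\sum_{t=1}^n\log\pi_\zeta(Y_t).$$
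The associated Kullback–Leibler divergence is
$$K(h)=E\log\big(\pi_{\zeta_0}(Y_0)/\pi_{\zeta_0+h}(Y_0)\big).$$

### 3.2. Asymptotic properties

**Assumption 3.1.** $\mathcal Z$ is a compact set of admissible parameters, with $\zeta_0$ in its interior. No other point of $\mathcal Z$ gives the same block law.

**Assumption 3.2.** At $\zeta_0$, we have $d>0$, $d+D>0$, and $c_j\ne0$ for all $j\ge0$.

**Assumption 3.3.** At $\zeta_0$, either $D=0$ or $2d+D\ge1-1/\alpha$.

**Remark 3.4.**

- Assumption 3.1 is the compactness and identification condition of [15]. By Theorem 3.5, it holds for every sufficiently small ball around $\zeta_0$. For fractional noise, identification holds on all of $(0,1-1/\alpha)$, because $\sum_jc_j^\alpha$ increases with $d$.
- Assumptions 3.2 and 3.3 hold for fractional noise with $d>0$. They also hold for the four models simulated in [15], where $(\alpha,d,D)=(1.6,0.15,0.2)$ and all $c_j$ are positive.

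**Theorem 3.5.** *Under Assumption 3.2, as $\delta\downarrow0$,*
$$\delta^{-\alpha}K(\delta u)\to\kappa(u)$$
*locally uniformly in $u\in\mathbb R^\nu$. The function $\kappa$ is continuous, even, homogeneous of degree $\alpha$, and positive for $u\neq0$.*

**Proof.** See Appendix B, which also gives a formula for $\kappa$. ∎

Write $x^{[a]}=\operatorname{sgn}(x)|x|^a$ and $\mathbf 1=(1,\dots,1)'$. Put
$$b_n=n^{\frac{1-1/\gamma}{\alpha-1}},\qquad S_n=n^{-1/\gamma}\sum_{t=1}^n\big(|Z_t|^{1/\beta}-E|Z_t|^{1/\beta}\big).$$
By the classical stable limit theorem, $S_n$ converges in law to a centred γ-stable variable $S$, totally skewed to the right. Define the deterministic vector and set
$$\lambda=\int_0^\infty E\big[\partial_\zeta\log\pi_{\zeta_0}(Y_0+c_\infty t^{-\beta}\mathbf 1)\big]dt,\qquad \mathcal M=\arg\max_u\{\lambda'u-\kappa(u)\}.$$

**Theorem 3.6.** *Let $m\ge1$, and suppose that Assumptions 3.1–3.3 hold. Then the integral $\lambda$ converges, $\hat\zeta_n\to\zeta_0$ almost surely, and*
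$$\operatorname{dist}\Big(b_n(\hat\zeta_n-\zeta_0),\ S_n^{[1/(\alpha-1)]}\mathcal M\Big)\xrightarrow{P}0.$$
*The set $\mathcal M$ is compact, and it excludes $0$ when $\lambda\ne0$. If $\mathcal M=\{u^*\}$, then*
$$b_n(\hat\zeta_n-\zeta_0)\xrightarrow{\mathcal D}S^{[1/(\alpha-1)]}u^*.$$
*This is the case when $\zeta$ is scalar, with $u^*=(\lambda/(\alpha\kappa(1)))^{[1/(\alpha-1)]}$. It is also the case when $m=1$ and the ratios $c_{j+1}/c_j$ are distinct.*

**Proof.** See Appendix C. ∎

For $u^*\neq0$ the limit lies on a line. It is not stable, since its density along that line is unbounded at the origin. The next result shows that no block length makes $\lambda$ vanish identically.

**Theorem 3.7.** *Consider fractional noise, with any $\alpha\in(1,2)$ and $m\ge1$. The function $\lambda(d)$ is continuous on $(0,1-1/\alpha)$. The open set $\mathcal O=\{d:\lambda(d)>0\}$ has $0$ as an accumulation point.*

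**Proof.** See Appendix D. ∎

## 4. A corrected weight

For comparison we construct a second ECF estimator of fractional noise, from the same blocks. Put
$$\mu(d)=E_d\cos X_0=\exp\Big(-\sum_jc_j^\alpha\Big),\qquad \lambda_{\cos}(d)=\mu(d)\int_0^\infty\big(\cos(c_\infty t^{-\beta})-1\big)dt<0,$$
and $A(d)=\lambda(d)/\lambda_{\cos}(d)$. Add to $W^*$ a mass $-A(d)/2$ at each of the points $\pm(0,\dots,0,1)$. Equation (5) becomes the first-order condition for
$$\tilde L_n(d)=L_n(d)-\int^dA(x)\sum_{t=1}^n\big(\cos X_t-\mu(x)\big)dx.$$
Let $\tilde d_n$ maximize $\tilde L_n$ over the points of $\mathcal Z\subset(0,1-1/\alpha)$ within $1/\log n$ of $\hat d_n$.

**Theorem 4.1.** *For every $d_0$ interior to $\mathcal Z$, we have $b_n(\tilde d_n-d_0)\to0$ in probability. Hence, if $d_0\in\mathcal O$,*
$$(\tilde d_n-d_0)/(\hat d_n-d_0)\xrightarrow{P}0.$$

**Proof.** See Appendix D. ∎

Thus $W^*$ is not optimal even among weights with the same block length.

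## 5. Comparison of the rates

Since $1<\gamma<\alpha<2$,
$$1-\frac1\gamma<\frac{1-1/\gamma}{\alpha-1}<\frac1\alpha.$$
The rate $b_n$ does not depend on $m$. It exceeds $\sqrt n$ exactly when $\gamma>2/(3-\alpha)$. Table 1 evaluates the exponents. Its last row has the memory used in the simulations of [15].

| $d+D$ | $\gamma$ | Bounded averages: $1-1/\gamma$ | Weight $W^*$ | $1/\alpha$ |
|---|---|---|---|---|
| 0.05 | 1.52 | 0.342 | 0.570 | 0.625 |
| 0.15 | 1.36 | 0.265 | 0.441 | 0.625 |
| 0.25 | 1.20 | 0.167 | 0.278 | 0.625 |
| 0.35 | 1.04 | 0.038 | 0.064 | 0.625 |

*Table 1. Exponents of $n$ in the theoretical rates, for $\alpha=1.6$.*

## 6. Conclusion

The efficiency argument for $W^*$ presupposes a quadratic divergence and an asymptotically normal score. Both can fail in the stable ARFISMA model, and together the two failures produce the rate $b_n$ and a non-stable limit.

We have not treated unknown $\alpha$, or parameters outside Assumptions 3.2 and 3.3. The bound $O_P(1/b_n)$ holds under our assumptions, and it is exact whenever $\lambda\ne0$. We have verified $\lambda\ne0$ only on the set of Theorem 3.7. We do not know whether $\mathcal M$ is always a single point.

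## Appendix A: estimates for block densities

We work with blocks of a general length $k$. The function $\log\pi_\zeta$ is the difference of the log-densities for $k=m+1$ and $k=m$. A dot denotes differentiation in $\zeta$, and $\nabla$ differentiation in $y$. An omitted parameter is $\zeta_0$, and $h=\zeta-\zeta_0$.

Let $v_j(\zeta)=(c_{j-k+1},\dots,c_j)'$, where $c_j=0$ for $j<0$, and let $e_j=v_j/|v_j|$. A block has the representation
$$Y(\zeta)=\sum_{j\ge0}v_j(\zeta)Z_{-j}=T_\zeta(Z_{1-k},\dots,Z_0)'+Q_\zeta,\qquad Q_\zeta=\sum_{j\ge k}v_j(\zeta)Z_{-j},$$
where $T_\zeta$ is triangular with unit diagonal. Denote its Lévy measure by $\Pi_\zeta$. Its density is
$$f_\zeta(y)=E\,p\big(T_\zeta^{-1}(y-Q_\zeta)\big).\tag{6}$$
Put $\ell_\zeta=\log f_\zeta$. By (1) and (2), uniformly on compact sets of admissible parameters,
$$|\nabla^lf_\zeta|\lesssim f_\zeta,\quad \langle y\rangle^{-k(1+\alpha)}\lesssim f_\zeta(y)\lesssim\langle y\rangle^{-\alpha},\quad|\ell_\zeta(y+x)-\ell_\zeta(y)|\lesssim\log\langle x\rangle.\tag{7}$$
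The integrals of $f_\zeta$ along lines are uniformly bounded, because those of $p$ are.

Let $\mathcal U$ be a ball around $\zeta_0$. Let $\|\cdot\|$ be a Hilbert–Sobolev norm on functions on $\mathcal U$ that dominates the $C^2$ norm. Given $\eta>0$, (4), Cauchy's estimates and Assumption 3.2 give, for small enough $\mathcal U$,
$$\|v_j\|\lesssim\langle j\rangle^{-\beta+\eta},\qquad|v_j(\zeta)|\gtrsim\langle j\rangle^{-\beta-\eta}\quad(\zeta\in\mathcal U).\tag{8}$$
Put $V=\|Q\|$. By (2), $P(V>t)\lesssim t^{-\alpha}$.

For functions of $(Z_{-j})_{j\ge k}$, let $E_\zeta[\,\cdot\mid y]$ denote expectation with weight $p(T_\zeta^{-1}(y-Q_\zeta))/f_\zeta(y)$. This is conditional expectation given $Y(\zeta)=y$. Let $e^{\Lambda}$ be the ratio of the integrands of (6) at $\zeta$ and at $\zeta_0$. Then
$$f_\zeta(y)/f(y)=E[e^\Lambda\mid y],\qquad|\Lambda|\le C_1\log\big(1+C|h|(|y|+V)\big).\tag{9}$$

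Let $e$ be a unit vector parallel to some $v_j$. Write $v_j=a_je$ for $j\in I_e=\{j:v_j\in\mathbb Re\}$, and set
$$g_e(y)=\int f(y+te)\,dt,\qquad H_e(y,u)=\sum_{j\in I_e}|a_j|^\alpha g_e(y-\dot v_ju/a_j).$$
The first assertion of the next lemma is classical; see Watanabe [17] for this bound and for the behaviour of a fixed stable density along rays. We need a version in which the rays move.

**Lemma A.1.** *Uniformly on $\mathcal U$, $f_\zeta(y)\lesssim\langle y\rangle^{-1-\alpha}$. As $\delta\downarrow0$, locally uniformly in $x\ne0$, $y$ and $u$,*
$$|x/\delta|^{1+\alpha}f_{\zeta_0+\delta u}(xe/\delta+y)\to C_\alpha H_e(y,xu).$$

**Proof.** Differentiating the characteristic function gives
$$y^*f_\zeta(y^*)=\int x\,[f_\zeta(y^*-x)-f_\zeta(y^*)]\,\Pi_\zeta(dx).$$
For large $|y^*|$, the region $|x|\le|y^*|/2$ contributes $O(\sup_{|y|\ge|y^*|/2}f_\zeta(y))$, by (7). By symmetry of $\Pi_\zeta$, the rest equals $\sum_jJ_j$, where
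$$J_j=C_\alpha\int_{|zv_j(\zeta)|>|y^*|/2}zv_j(\zeta)f_\zeta(y^*-zv_j(\zeta))\frac{dz}{|z|^{1+\alpha}}.$$
These terms satisfy
$$|J_j|\lesssim|y^*|^{-\alpha}|v_j(\zeta)|^\alpha\int f_\zeta(y^*-te_j(\zeta))\,dt.$$
Thus $|y^*|f_\zeta(y^*)\lesssim|y^*|^{-\alpha}$, which is the first assertion.

It follows that the inner region contributes only $O(|y^*|^{-1-\alpha})$. It also follows that the integral of $f_\zeta$ along a line at distance $t$ from the origin is $O(\langle t\rangle^{-\alpha})$.

Replacing $e$ by $-e$ if necessary, take $x>0$. Put $R=x/\delta$, $y^*=Re+y$ and $\zeta=\zeta_0+\delta u$. If $j\notin I_e$, the line of integration recedes to infinity, so $R^\alpha J_j\to0$. If $j\in I_e$, substitute $z=(R+t)/a_j$. Then
$$y^*-zv_j(\zeta)\to y-te-x\dot v_ju/a_j,$$
and dominated convergence gives $R^\alpha e'J_j\to C_\alpha|a_j|^\alpha g_e(y-x\dot v_ju/a_j)$. We may sum over $j$, since $R^\alpha|J_j|\lesssim\|v_j\|^\alpha$. The argument applies along convergent sequences of $(x,y,u)$, which gives uniformity. ∎

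The score is controlled by the function
$$\Omega(y)=\inf\Big\{\langle x_0\rangle^k\prod_{i\ge1}\langle x_i\rangle:\ y=x_0+x_1+\dots+x_l,\ \ x_1,\dots,x_l\in\bigcup_j\mathbb Rv_j\Big\}.$$
It satisfies $\Omega(x+y)\le\Omega(x)\Omega(y)$ and $\langle y\rangle\le\Omega(y)\le\langle y\rangle^k$. On each line $\mathbb Rv_j$ it equals $\langle y\rangle$.

**Lemma A.2.** *(i) For every $\epsilon>0$, $f\gtrsim\Omega^{-1-2\alpha-\epsilon}$.*

*(ii) Let $\xi=\sum_{j\in I}v_jZ_{-j}$ and $\sigma^\alpha=\sum_{j\in I}|v_j|^\alpha$. For $0<q<\alpha$, uniformly in $I$,*
$$E[\Omega(\xi)^q;|\xi|>1]\lesssim\sigma^\alpha.$$

**Proof.** (i) We first show that, uniformly in $j$ and $0<\rho\le1$,
$$\sum_{i:\,|e_i-e_j|\le\rho}|v_i|^\alpha\gtrsim\rho^\alpha.\tag{10}$$
Take a large constant $M$. By (4), if $i,j\ge M/\rho$ and $i\equiv j\pmod s$, then
$$|e_i-e_j|\le C|i^{-d}-j^{-d}|+\rho/2.$$
The first term is absent when $D=0$.

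If $j\le M/\rho$, or if $D=0$, the sum in (10) therefore contains an index $i\le M/\rho+s$. That term is $\gtrsim\rho^\gamma\ge\rho^\alpha$. In the remaining cases put $J=(M/\rho)^{1/d}$.

- If $j\ge J$, the sum contains all $i\equiv j$ with $i\ge J$. It is therefore $\gtrsim\rho^{(\gamma-1)/d}$.
- If $M/\rho<j<J$, it contains all $i\equiv j$ in $[j,j+\rho j^{1+d}/M]$. It is therefore $\gtrsim\rho j^{1+d-\gamma}\gtrsim\min(\rho,\rho^{(\gamma-1)/d})$.

For $D\neq0$, Assumption 3.3 says that $\gamma-1\le\alpha d$. This proves (10).

By (10), the unit ball around $x\in\mathbb Rv_j$, $|x|>2$, has $\Pi$-measure $\gtrsim|x|^{-1-2\alpha}$. Consider the event that there is exactly one jump of norm greater than 1. It shows that, for fixed $t\in(0,1]$,
$$P(|tY-x|\le C)\gtrsim\langle x\rangle^{-1-2\alpha},\qquad x\in\textstyle\bigcup_j\mathbb Rv_j.\tag{11}$$

Now take a decomposition of $y$ whose product is $\omega\le2\Omega(y)$, and fix $\epsilon'>0$. Move into $x_0$ every $x_i$ with $\langle x_i\rangle\le\omega^{\epsilon'}$. Since $|x|\le\langle x\rangle\log\langle x\rangle$, this multiplies $\langle x_0\rangle$ by at most $1+\omega^{\epsilon'}\log\omega$. There remain $l\le1/\epsilon'$ other terms.

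Write $Y$ as a sum of $l+1$ independent rescaled copies of itself. Apply (11) to $l$ of them, and the lower bound in (7) to the last. This gives
$$f(y)\gtrsim\omega^{-1-2\alpha-2k(1+\alpha)\epsilon'}.$$

(ii) Let $\xi_0$ be the sum of the terms of $\xi$ of norm at most 1. Let $\Gamma$ be the product of $\langle v_jZ_{-j}\rangle$ over the other terms. Then $\Omega(\xi)\le\langle\xi_0\rangle^k\Gamma$.

For $q<q'<\alpha$, independence gives $E\Gamma^{q'}-1\lesssim\sigma^\alpha$. Rosenthal's inequality gives $E|\xi_0|^l\lesssim\sigma^\alpha$ for $l\ge2$. By Young's inequality, for large $l$,
$$\Omega(\xi)^q\lesssim1+|\xi_0|^l+(\Gamma^{q'}-1).$$
Integrate over $\{|\xi|>1\}$ and use (2). ∎

In particular, $E\Omega(Y)^q<\infty$ for all $q<\alpha$.

**Lemma A.3.** *Let $\epsilon>0$ and $l\le2$. Then $|\nabla^l\dot\ell|\lesssim\Omega^{1+\epsilon}$. Moreover, there is $\epsilon'\in(0,\epsilon]$ such that, for small $\delta$,*
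$$|\nabla^l(\dot\ell_\zeta-\dot\ell)(y)|\lesssim\delta^{1-\epsilon}\Omega(y)^2\quad\text{if }|h|\le\delta\text{ and }\Omega(y)\le\delta^{-1-\epsilon'}.$$

**Proof.** Fix $\zeta\in\mathcal U$ and put
$$w=w_\zeta(y)=2\langle y\rangle+f_\zeta(y)^{-1/(1+2\alpha)}.$$
Represent each $Z_{-j}$, $j\ge k$, as the sum of its Poisson jumps. Call a jump $z$ large if $|zv_j(\zeta)|>1$.

Let $V_0$ be the norm of the contribution of the small jumps to $Q$. Over the large jumps, let $M$ be the maximum of $|zv_j(\zeta)|$, and let $N$ be the sum of $\rho_j=\|v_j\|/|v_j(\zeta)|$. Then $V\le V_0+NM$.

Fix a large $q\ge6$. By (8), $\sum_j\rho_j^q|v_j(\zeta)|^\alpha$ is bounded on $\mathcal U$ once $\mathcal U$ is small. Rosenthal's inequality for Poisson integrals then bounds $E(V_0+N)^q$. Since $p$ is bounded,
$$E_\zeta[(V_0+N)^q\mid y]\lesssim1/f_\zeta(y)\le w^{1+2\alpha}.$$
The Mecke formula [11, Theorem 4.1] and Lemma A.1 give
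$$E_\zeta[M^3\mid y]\le w^3+\frac1{f_\zeta(y)}\int_{|x|>w}|x|^3f_\zeta(y-x)\,\Pi_\zeta(dx)\lesssim w^3+\frac{w^{2-2\alpha}}{f_\zeta(y)}\lesssim w^3.$$
Put $\epsilon'=(1+2\alpha)/q$. Hölder's inequality yields
$$E_\zeta[(\langle y\rangle+V)^2\mid y]\lesssim w^{2(1+\epsilon')}.\tag{12}$$

Differentiating the integrand of (6) $i\le2$ times in $\zeta$ and $l$ times in $y$ multiplies it by $O((\langle y\rangle+V)^i)$. Hence
$$|\partial_\zeta^i\nabla^l\ell_\zeta|\lesssim w_\zeta^{i(1+\epsilon')},\qquad i=1,2.\tag{13}$$
Second derivatives are taken almost everywhere along segments, on which absolute continuity follows from (12) and Fubini's theorem.

Lemma A.2(i) gives $w_{\zeta_0}\lesssim\Omega^{1+\epsilon'}$, and the first assertion follows for large $q$. By (9), (12) and Jensen's inequality,
$$f_\zeta\ge f\,\big(1+C\delta w_{\zeta_0}^{1+\epsilon'}\big)^{-C_1}.$$
So $w_\zeta\lesssim\delta^{-C_2\epsilon'}\Omega$ on $\{\Omega\le\delta^{-1-\epsilon'}\}$, with $C_2$ independent of $q$. Integrate (13), with $i=2$, from $\zeta_0$ to $\zeta$, and take $q$ large. ∎

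## Appendix B: proof of Theorem 3.5

**The limit.** Let $\chi(t)=t-1-\log t$, a nonnegative convex function. Then $K=K_{m+1}-K_m$, where $K_k(h)=E\chi(f_\zeta(Y)/f(Y))$. We claim that
$$\frac{K_k(\delta u)}{\delta^\alpha}\to\kappa_k(u)=C_\alpha\sum_e\int_{\mathbb R}\int_{e^\perp}H_e(y,0)\,\chi\Big(\frac{H_e(y,xu)}{H_e(y,0)}\Big)dy\,\frac{dx}{|x|^{1+\alpha}},\tag{14}$$
uniformly in $|u|\le1$. The sum takes one unit vector from each distinct line $\mathbb Rv_j$. For $k=1$ it is zero.

Let $\mathcal T_J$ be the union over $j\le J$ of the tubes
$$\{xe_j/\delta+y:\ 1/J\le|x|\le J,\ y\perp e_j,\ |y|\le J\}.$$
Distinct tubes are disjoint for small $\delta$. By Lemma A.1, the contribution of $\mathcal T_J$ to the left side of (14) converges uniformly to the corresponding truncation of the right side.

It remains to bound the contribution of the complement. By (9) and Jensen's inequality, it is at most $\delta^{-\alpha}E[\chi(e^\Lambda);Y\notin\mathcal T_J]$. Put $U_\zeta=|Y(\zeta)|+V$ and fix $\eta\in(0,1)$. By (2) and (9),
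$$E[\chi(e^\Lambda);\delta U\le\eta]\lesssim\eta^{2-\alpha}\delta^\alpha,\qquad E\Lambda^2\lesssim\delta^\alpha.$$
Let $\mathcal E_\zeta=\{\delta U_\zeta>\eta,\ Y(\zeta)\notin\mathcal T_J\}$. We have $\chi(e^\Lambda)\le e^\Lambda+|\Lambda|$, and $e^\Lambda$ is the joint likelihood ratio of the block and the past innovations. Therefore
$$E[\chi(e^\Lambda);\mathcal E_{\zeta_0}]\le P(\mathcal E_\zeta)+C\big(\delta^\alpha P(\mathcal E_{\zeta_0})\big)^{1/2}.$$

Fix $\epsilon>0$. By (2), choose $J_1$ so that the terms with $j>J_1$ contribute more than $\eta/(2\delta)$ to $U_\zeta$ with probability at most $\epsilon\delta^\alpha$. Outside this event, $\delta U_\zeta>\eta$ forces $\delta|Z_{-j}|>\eta'$ for some $j\le J_1$ and a fixed $\eta'>0$.

By independence and (2), for large $J_2$ we also have
$$\delta|Z_{-j}|\le J_2,\qquad\Big\|\sum_{i\ne j}v_iZ_{-i}\Big\|\le J_2,$$
outside a further event of probability at most $\epsilon\delta^\alpha$. These conditions put $Y(\zeta)$ in $\mathcal T_J$ when $J$ is large, $\delta$ is small and $|h|\le\delta$. Thus $P(\mathcal E_\zeta)\le2\epsilon\delta^\alpha$.

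Letting $\delta\to0$, then $J\to\infty$, then $\eta\to0$ proves (14). The limit is finite, since the same bounds give $K_k(\delta u)\lesssim\delta^\alpha$. Hence $\kappa=\kappa_{m+1}-\kappa_m$ is continuous. It is even and α-homogeneous by (14).

**Positivity.** Let $u\ne0$, and suppose first that $\dot c_ju=0$ for all $j$. Then the derivative of the logarithm of (3) in the direction $u$ vanishes. Its logarithmic singularities at $e^{2\pi i/s}$ and at $1$ force the $D$ and $d$ components of $u$ to vanish.

What remains is a signed sum of ratios such as $(\dot\theta u)/\theta$, with pairwise coprime denominators. Each denominator must therefore divide its numerator. The numerator has no greater degree and vanishes at $0$, so it is zero. This gives $u=0$, a contradiction.

Let $j\ge1$ be the least index with $\dot c_ju\ne0$, and take $k=m+1$ and $e=e_j$. The vector $\mathbf b=\dot v_ju/|v_j|$ is a nonzero multiple of the last basis vector. It is not parallel to $e$, because $c_{j-1}\ne0$. Consider the points
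$$xe/\delta+x\mathbf b+y,\qquad x_0\le x\le x_0+1,\quad|y|\le1.$$
By Lemma A.1, the likelihood ratio of the whole block at these points has limit $\gtrsim g_e(y)/g_e(y+x\mathbf b)\gtrsim x_0^\alpha$. The first $m$ coordinates do not involve $\mathbf b$, so the limit of their likelihood ratio is bounded independently of $x_0$.

For large fixed $x_0$ and small $\delta$, we thus have $\pi_\zeta/\pi_{\zeta_0}\ge2$ on this set. Its probability is $\gtrsim\delta^\alpha$, again by Lemma A.1. Since $K(h)=E\chi(\pi_\zeta/\pi_{\zeta_0})$, we get $\kappa(u)>0$. ∎

## Appendix C: proof of Theorem 3.6

Put $\beta_1=2\beta-1/\alpha>\beta$. We have $1/\alpha<1/\gamma$ and
$$1/\gamma-(1/\alpha+1-\beta_1)=(2\beta-1)(1-1/\gamma)>0.$$
So we can fix $a\in(1,1/\beta)$ and $\tau\in(1/\beta,\alpha/a)$ with
$$1/\tau+(1-\beta_1)_+<1/\gamma.\tag{15}$$

For an even $C^2$ function $F$ on $\mathbb R^k$, define
$$|F|_a=\max_{l\le2}\sup_y\frac{|\nabla^lF(y)|}{\Omega(y)^a},\qquad\Sigma_n(F)=\sum_{t=1}^n\big(F(Y_t)-EF(Y_t)\big),$$
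$$\mathcal L(F)=\int_0^\infty E\big[F(Y+c_\infty t^{-\beta}\mathbf 1)-F(Y)\big]dt,$$
where now $Y_t=\sum_jv_jZ_{t-j}$. The next lemma adapts the martingale method of Ho and Hsing [7] and Surgailis [16] to this norm; compare also [2, 12].

**Lemma C.1.** *If $|F|_a<\infty$, then $|\mathcal L(F)|\lesssim|F|_a$ and $E|\Sigma_n(F)|\lesssim n^{1/\gamma}|F|_a$. For fixed $F$,*
$$n^{-1/\gamma}\Sigma_n(F)=\mathcal L(F)S_n+o_P(1).$$

**Proof.** Take $|F|_a=1$ and let $F_j(x)=EF(x+\sum_{i<j}v_iZ_{-i})$. These functions are even. By Lemma A.2(ii), $|F_j|_a\lesssim1$, and $F_j(x)\to EF(Y+x)$ locally uniformly.

Put $\omega(x)=\min(1,|x|)\Omega(x)^a$. Using derivatives in the arguments of norm at most 1, and the triangle inequality in the others, we get
$$|F_j(x+x')-F_j(x)-F_j(x')+F_j(0)|\lesssim\omega(x)\omega(x').\tag{16}$$
In the notation of Lemma A.2(ii), $\|\omega(\xi)\|_{L^\tau}\lesssim\sigma$.

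Let $\mathcal F_t=\sigma(Z_i:i\le t)$ and $\psi_j(z)=F_j(v_jz)-F_j(0)$. Define
$$U_{t,j}=E[F(Y_t)\mid\mathcal F_{t-j}]-E[F(Y_t)\mid\mathcal F_{t-j-1}]-\psi_j(Z_{t-j})+E\psi_j(Z_0).$$
Apply (16) with the independent vectors $x=v_jZ_{t-j}$ and $x'=\sum_{i>j}v_iZ_{t-i}$. This gives $\|U_{t,j}\|_{L^\tau}\lesssim\langle j\rangle^{-\beta_1}$.

Ordered by $t-j$, the $U_{t,j}$ are martingale differences both for fixed $j$ and for fixed $t$. Apply the von Bahr–Esseen inequality in $t$ for $j\le n$, and in $j$ for $j>n$. By (15),
$$\Big\|\sum_{t=1}^n\sum_jU_{t,j}\Big\|_{L^\tau}\lesssim n^{1/\tau}\sum_{j\le n}\langle j\rangle^{-\beta_1}+n\Big(\sum_{j>n}j^{-\beta_1\tau}\Big)^{1/\tau}=o(n^{1/\gamma}).$$

Since $F_j$ is even,
$$|\psi_j(z)|\lesssim\min(|v_jz|^2,|v_jz|^a).$$
Thus $E|\psi_j(Z_0)|\lesssim\langle j\rangle^{-\gamma}$. Replacing every $\psi_j(Z_{t-j})$ by $\psi_j(Z_t)$ changes the double sum, in mean, by
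$$O\Big(\sum_j\min(j,n)\langle j\rangle^{-\gamma}\Big)=O(n^{2-\gamma})=o(n^{1/\gamma}).$$

We are left with the centred sum of the i.i.d. variables $\psi(Z_t)$, where $\psi=\sum_j\psi_j$. Since $a\beta<1<2\beta$, we have $|\psi(z)|\lesssim|z|^{1/\beta}$. By dominated convergence, as $|z|\to\infty$,
$$|z|^{-1/\beta}\psi(z)=\int_0^\infty\psi_{\lfloor t|z|^{1/\beta}\rfloor}(z)\,dt\to\mathcal L(F).$$
The mean modulus of the centred sum is at most
$$\big(nE[\psi(Z_0)^2;|Z_0|\le n^{1/\alpha}]\big)^{1/2}+2nE[|\psi(Z_0)|;|Z_0|>n^{1/\alpha}]\lesssim n^{1/\gamma}.$$
The same bound, applied to $\psi(z)-\mathcal L(F)|z|^{1/\beta}$, is $o(n^{1/\gamma})$. ∎

**Lemma C.2.** *Let $R_h=\ell_{\zeta_0+h}-\ell-h'\dot\ell$. There is $\epsilon_0>0$ such that, for small $h$ and $\delta$,*
$$|R_h|_a\lesssim|h|^{1+\epsilon_0},\qquad E\sup_{|h|\le\delta}|\Sigma_n(R_h)|\lesssim\delta^{\epsilon_0}(n^{1/\gamma}\delta+n\delta^\alpha).$$

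**Proof.** Put $\eta=(a-1)/(2\nu)$. Take $\epsilon<\eta/2$, and let $\epsilon'$ be given by Lemma A.3. Let $|h|\le\delta$ and $l\le2$.

On $\{\Omega\le1/\delta\}$, that lemma gives $|\nabla^lR_h|\lesssim\delta^{2-\epsilon}\Omega^2$. On $\{\Omega>1/\delta\}$, together with (7), it gives $|\nabla^lR_h|\lesssim\delta\Omega^{1+\epsilon''}$ for every $\epsilon''>0$. Hence $|R_h|_a\lesssim\delta^{a-\epsilon}$.

Cover $\{|h|\le\delta\}$ by a net of mesh $\delta^{1+\eta}$ with $O(\delta^{-\eta\nu})$ points. By Lemma C.1, the maximum of $|\Sigma_n(R_h)|$ over the net has mean $O(n^{1/\gamma}\delta^{(a+1)/2-\epsilon})$. The exponent of $\delta$ exceeds 1.

Put $L=\delta^{-1-\epsilon'}$. Moving $h$ to the nearest net point changes $R_h$ by at most a constant times
$$\delta^{2+\eta-\epsilon}\Omega^21_{\{\Omega\le L\}}+\delta\Omega^{1+\epsilon''}1_{\{\Omega>L\}}.$$
For $1+\epsilon''<q<\alpha$, this has mean $O(\delta^{2+\eta-\epsilon}L^{2-q}+\delta L^{1+\epsilon''-q})$. As $q\uparrow\alpha$ and $\epsilon''\downarrow0$, the two exponents of $\delta$ tend to
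$$\alpha+\eta-\epsilon-(2-\alpha)\epsilon'\quad\text{and}\quad\alpha+(\alpha-1)\epsilon'.$$
Both exceed $\alpha$. Summing over the $n$ observations completes the proof. ∎

**Consistency.** The law of $m$ consecutive observations is invariant for the Markov kernel defined by $\pi_\zeta$. Since $\pi_\zeta>0$, it is the only invariant law. So $\pi_\zeta$ determines the block law, and Assumption 3.1 gives $K(h)>0$ for $h\ne0$.

By (6) and (7), $\log\pi_\zeta(y)$ is continuous in $\zeta$ and is $O(\log(2+|y|))$ uniformly on $\mathcal Z$. The uniform ergodic theorem therefore gives $\hat h=\hat\zeta_n-\zeta_0\to0$ almost surely.

**Rate and limit.** By (6), $E\dot\ell(Y)=0$, and Lemma A.3 gives $|\dot\ell|_a<\infty$. Thus $\lambda$ is the difference of the convergent integrals $\mathcal L(\dot\ell)$ for $k=m+1$ and $k=m$.

Apply Lemmas C.1 and C.2 to both lengths, summing the second over dyadic values of $\delta$. The shift of the shorter block by one time unit changes $S_n$ by $o_P(1)$. Uniformly for $h$ near $0$, we obtain
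$$L_n(\zeta_0+h)-L_n(\zeta_0)=n^{1/\gamma}h'\big(\lambda S_n+o_P(1)\big)-nK(h)+O_P(1)\,|h|^{\epsilon_0/2}\big(n^{1/\gamma}|h|+n|h|^\alpha\big).\tag{17}$$

The rest is the usual argmax argument, as in [8]. At $h=\hat h$ the left side is nonnegative, while $K(h)\gtrsim|h|^\alpha$ near $0$. Hence $|\hat h|^{\alpha-1}=O_P(n^{1/\gamma-1})$, that is, $b_n\hat h=O_P(1)$.

Since $nb_n^{-\alpha}=n^{1/\gamma}/b_n$, (17) gives, locally uniformly in $u$,
$$b_nn^{-1/\gamma}\big(L_n(\zeta_0+u/b_n)-L_n(\zeta_0)\big)=S_n\lambda'u-\kappa(u)+o_P(1).$$
Under the substitution $u=S_n^{[1/(\alpha-1)]}v$, the main term becomes
$$|S_n|^{\alpha/(\alpha-1)}\big(\lambda'v-\kappa(v)\big).$$
Both $|S_n|$ and $1/|S_n|$ are tight, and $\lambda'v-\kappa(v)\to-\infty$ as $|v|\to\infty$. This proves the compactness of $\mathcal M$ and the distance statement. If $\lambda\ne0$, the maximum is positive because $\alpha>1$, so $0\notin\mathcal M$.

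**Uniqueness.** For scalar $\zeta$, we have $\kappa(u)=\kappa(1)|u|^\alpha$, which gives the stated $u^*$. For $m=1$ with distinct ratios, each $I_e$ is a singleton and each $g_e$ is a rescaled copy of $p_1$. Then (14) reads
$$\kappa(u)=B_\alpha\sum_j\frac{|\det(v_j,\dot v_ju)|^\alpha}{\sum_i|\det(v_j,v_i)|^\alpha},\qquad B_\alpha=C_\alpha\int E\log\frac{p_1(Z_0)}{p_1(Z_0-x)}\,\frac{dx}{|x|^{1+\alpha}}.$$
The linear forms in the numerators have no common zero $u\neq0$, by Theorem 3.5. So $\kappa$ is strictly convex. ∎

## Appendix D: proofs of Theorems 3.7 and 4.1

**Proof of Theorem 3.7.** For fractional noise,
$$c_j=\frac dj\prod_{i=1}^{j-1}\Big(1+\frac di\Big),\qquad j\ge1.$$

*Continuity.* The constants in Lemmas A.2 and A.3 are locally uniform in the true value $d\in(0,1-1/\alpha)$. The score is jointly continuous in $(d,y)$. By uniform integrability, $E_d\dot\ell_d(Y+x\mathbf 1)$ is continuous in $d$. It is $O(\min(x^2,x^a))$, locally uniformly in $d$. Dominated convergence shows that $\lambda$ is continuous.

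*Reduction to a comparison with white noise.* Fix a small $d_1>0$. For $d,d'\in[0,d_1]$, put
$$\Psi_k(d,d')=\int_0^\infty E_d\big[\ell_{d'}(Y+x\mathbf 1)-\ell_{d'}(Y)\big]x^{-1-1/(1-d)}dx,\qquad\Psi=\Psi_{m+1}-\Psi_m.$$
By symmetry, the bracket may be replaced by half the central second difference. By (7), this is uniformly $O(\min(x^2,\log(2+x)))$.

Also, (2) gives $E|Q_d-Q_{d'}|\lesssim|d-d'|$, so (6) gives $\|f_d-f_{d'}\|_{L^1}\lesssim|d-d'|$. Hence $\Psi$ is continuous, and it is uniformly Lipschitz in its first argument. By Lemmas C.1 and C.2, its derivative in the second argument at $d'=d>0$ exists and is a positive multiple of $\lambda(d)$.

Suppose that $\lambda\le0$ on some interval $(0,d_2)$, with $d_2\le d_1$. The upper right derivative of the continuous function $\Psi(d,d)$ is then bounded above on this interval. So $\Psi(d,d)-\Psi(0,0)\le Cd$. Writing $\Delta_k(d)=\Psi_k(0,d)-\Psi_k(0,0)$, we deduce that
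$$\Delta_{m+1}(d)-\Delta_m(d)\le C'd.\tag{18}$$
We show that (18) fails for small $d$.

*Bounds on the likelihood ratio.* Let $G=\log(f_d/p)$. The matrix $T_d-I$ is $O(d)$, and $P(|Q_d|>t)\lesssim(d/t)^\alpha$. Jensen's inequality in (6) gives
$$G(y)\ge-C\log(1+d\langle y\rangle).\tag{19}$$
In (6), the event $|Q_d|\le1$ contributes at most $(1+Cd)p(T_d^{-1}y)$. Its complement contributes $O(d^\alpha\langle y\rangle^{-\alpha})$, as is seen by splitting at $|Q_d|=|y|/2$. Thus
$$G(y)\le C\log(1+d\langle y\rangle)+\log\big(1+Cd^\alpha\langle y\rangle^{k(1+\alpha)-\alpha}\big).\tag{20}$$

Let $\mathbf Z$ have density $p$. By (19) and $\|f_d-p\|_{L^1}\lesssim d$, we have $E|G(\mathbf Z)|\lesssim d$. For $x\le1$, move the second difference in $\Delta_k$ from $G$ onto $p$ and use (1). This gives
$$\Delta_k(d)=\int_1^\infty EG(\mathbf Z+x\mathbf 1)\,x^{-2}dx+O(d).$$
We shall also use the following consequence of Jensen's inequality:
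$$\int_1^\infty E\log\big(1+t\langle\mathbf Z+x\mathbf 1\rangle\big)x^{-2}dx\lesssim t\log(1/t),\qquad0<t\le\tfrac12.\tag{21}$$

*The shorter block.* Put $N=(m+1)(1+\alpha)-2\alpha\ge2$. For $k=m$, the exponent of $\langle y\rangle$ in (20) is $N-1$. By (21),
$$\Delta_m(d)\lesssim\big(d+d^{\alpha/(N-1)}\big)\log(1/d)=o(d^{\alpha/N}).$$

*The longer block.* Let $k=m+1$ and let $x$ be large. For $j\ge x$, we have $v_j/c_j=\mathbf 1+O(1/x)$ and $c_j\ge d/j$. The jumps $z$ of these innovations with $zc_j\in[x,x+1]$ have total intensity
$$\gtrsim x^{-1-\alpha}\sum_{j\ge x}c_j^\alpha\gtrsim d^\alpha x^{-2\alpha}.$$
One such jump, with a bounded remainder, puts $Q_d$ within a bounded distance of $x\mathbf 1$. For $|y|\le1$, it follows that
$$f_d(y+x\mathbf 1)\gtrsim d^\alpha x^{-2\alpha},\qquad p(y+x\mathbf 1)\lesssim x^{-k(1+\alpha)}.$$
So $G(y+x\mathbf 1)\ge1$ whenever $|y|\le1$ and $x\ge Cd^{-\alpha/N}$. Bounding the negative part of $G$ by (19) and (21), we get
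$$\Delta_{m+1}(d)\ge C^{-1}d^{\alpha/N}-Cd\log(1/d).$$
Since $\alpha/N<1$, the two bounds contradict (18). Hence $\lambda$ takes positive values arbitrarily near $0$. ∎

**Proof of Theorem 4.1.** By Theorem 3.6, the set over which $\tilde L_n$ is maximized contains $d_0$ with probability tending to one, and $\tilde h=\tilde d_n-d_0\to0$ in probability.

The function $A$ is continuous and $\mu$ is locally Lipschitz. Apply Lemma C.1 to the cosine of the last coordinate. It gives
$$\int_{d_0}^{d_0+\tilde h}A(x)\sum_t\big(\cos X_t-\mu(x)\big)dx=n^{1/\gamma}\tilde h\big(\lambda(d_0)S_n+o_P(1)\big)+O(n\tilde h^2).$$
Subtract this from (17). The terms in $\lambda S_n$ cancel, and $\tilde h^2=o_P(1)|\tilde h|^\alpha$. With probability tending to one,
$$0\le\tilde L_n(\tilde d_n)-\tilde L_n(d_0)=o_P(1)\,n^{1/\gamma}|\tilde h|-\big(\kappa(1)+o_P(1)\big)n|\tilde h|^\alpha.$$
Hence $b_n\tilde h\to0$ in probability. For $d_0\in\mathcal O$, the limit law of $b_n(\hat d_n-d_0)$ has no atom at $0$, which gives the second assertion. ∎
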